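# A Sharp Eigenvalue Correction for Kernel Tests of Relative Dependency and Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

The relative tests of Bounliphone et al. (2016) compare two Hilbert–Schmidt Independence Criterion (HSIC) statistics or two Maximum Mean Discrepancy (MMD) statistics by means of a joint normal limit. This calibration needs a fixed kernel and a fixed non-degenerate distribution. Near degeneracy, a nominal 5% test can reject a true null hypothesis 25% of the time. We show that one extra term repairs it. The test that rejects when the statistic exceeds $t\hat\sigma+(1+t^2)\hat\kappa$, where $\hat\sigma$ is the jackknife standard error and $\hat\kappa$ is the modulus of one empirical eigenvalue, has level at most $1-\Phi(t)$, up to an error controlled by a Lindeberg index. Kernels may be unbounded, and the kernel, dimension and distribution may change with the sample size. The factor $1+t^2$ is the smallest possible for every $t\ge0$. The test agrees asymptotically with the original one in the non-degenerate case, and always detects differences of the order of the statistic's standard deviation. A joint version gives simultaneous inference on all linear combinations of $K$ statistics with the usual $\chi^2_K$ critical value. Both results rest on dimension-free inequalities for Gaussian quadratic polynomials.

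## 1 Introduction

This article strengthens the limit theorem behind two tests of Bounliphone et al. (2016). The *relative dependency* test asks whether a source variable depends more strongly on a first target than on a second, as measured by HSIC. The *relative similarity* test asks which of two candidate distributions is closer to a reference in MMD.

Both tests divide a difference of correlated $U$-statistics by its standard error and appeal to joint asymptotic normality. This works when the linear term of the difference dominates. When both dependencies are weak, both candidates fit well, or the bandwidth is small, the quadratic term matters too. The null hypothesis does not determine which case holds, and in the intermediate cases the null law involves coefficients that cannot be estimated consistently.

Later relative tests (Jitkrittum et al., 2018; Lim et al., 2019) keep the non-degeneracy assumption. The closest work is that of Brück et al. (2023), who cover the degenerate MMD case for a fixed distribution and a fixed bounded kernel, and also allow estimated parameters. They add a split-sample statistic, weighted so as to dominate the degenerate term. Cross $U$-statistics (Kim and Ramdas, 2024) treat null hypotheses that force degeneracy. For changing kernels, Huang et al. (2023) approximate a $U$-statistic by a Gaussian quadratic polynomial with unknown coefficients, and Imai and Koike (2025) give conditions for a normal limit. For exchangeable arrays, LeMinh (2026) switches between a normal and a conservative test.

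The same difficulty is known in econometrics. Shi (2015) simulates worst-case critical values for parametric model comparison. Andrews and Mikusheva (2016) and Kline et al. (2020) use critical values that depend on a curvature and a dimension. Dufour et al. (2013) show that a Wald statistic for several restrictions can diverge at a singular point.

We prove that the normal and chi-square critical values can be kept, in every dimension, after an explicit additive correction. The resulting test needs no sample splitting, randomization, simulation, tuning parameter or bound on the kernel. Nothing is assumed about the spectrum of the quadratic term or its size relative to the linear term. To our knowledge, the two Gaussian inequalities behind this (Theorems 5 and 10) are new.

Section 2 states the problems and defines the statistics. Section 3 presents the test, its sharpness, its power and the joint theorem. Section 4 treats shrinking bandwidths. Appendix A transfers the Gaussian inequalities to data.

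## 2 Problems and Background Material

We observe i.i.d. triples $W_i=(x_i,y_i,z_i)$, $1\le i\le m$.

**Problem 1 (Relative dependency).** Test $\theta\le0$ against $\theta>0$, where $\theta=\mathrm{HSIC}(x,y)-\mathrm{HSIC}(x,z)$.

**Problem 2 (Relative similarity).** Test $\theta\le0$ against $\theta>0$, where $\theta=\mathrm{MMD}^2(P_x,P_y)-\mathrm{MMD}^2(P_x,P_z)$.

### 2.1 The differences as U-statistics

In both problems the statistic of Bounliphone et al. is $\hat\theta=\binom mr^{-1}\sum_{|I|=r}h(W_I)$, with $Eh=\theta$. In Problem 1, let $k,l,d$ be the kernels on the three spaces and put $\Delta_{st}=l(y_s,y_t)-d(z_s,z_t)$. Then $r=4$, and $h$ is the symmetrization of $k(x_1,x_2)(\Delta_{12}+\Delta_{34}-2\Delta_{13})$. In Problem 2, $r=2$ and
$$h(w,w')=k(y,y')-k(z,z')-k(x,y')-k(x',y)+k(x,z')+k(x',z).$$

From now on $h$ is any symmetric kernel of order $r\ge2$ with $Eh^2<\infty$, and $m\ge2r+2$. Positive constants $C,c$, and those implied by $\lesssim$, depend only on $r$ and on the number $K$ of statistics considered. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

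The Hoeffding decomposition is
$$\hat\theta-\theta=\sum_{j=1}^rU_j,\qquad U_j=\sum_{|I|=j}u_I,\qquad u_I=\tbinom rj\tbinom mj^{-1}h_j(W_I).$$
Each $h_j$ is *canonical*, meaning symmetric with mean zero in each argument, so the $u_I$ are orthogonal. Put $\zeta_j=Eh_j^2$ and $\sigma^2=\operatorname{Var}\hat\theta\asymp\sum_j\zeta_j/m^j$. The original calibration needs $\zeta_1>0$.

### 2.2 The jackknife variance and eigenvalue

Let $\hat\theta_{-i}$ and $\hat\theta_{-ij}$ be the statistic computed without the indicated observations. For a symmetric $m\times m$ matrix $M$ with zero diagonal, the $U$-centring of Székely and Rizzo (2014) has zero diagonal and entries
$$(\Pi M)_{ij}=M_{ij}-\frac{M_{i\cdot}+M_{j\cdot}}{m-2}+\frac{M_{\cdot\cdot}}{(m-1)(m-2)}\qquad(i\ne j),$$
where dots denote sums. The map $\Pi$ is an orthogonal projection, and it annihilates matrices with off-diagonal entries $p_i+p_j$. Define
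$$\hat\sigma^2=\sum_i(\hat\theta_{-i}-\hat\theta)^2,\qquad \hat A=\tfrac12\,\Pi\big((\hat\theta_{-ij})_{i\ne j}\big),\qquad\hat\kappa=\|\hat A\|.$$
For HSIC, the variance estimate computed by Bounliphone et al. is $(1-4/m)^2\hat\sigma^2$. We call the rule $\hat\theta>t\hat\sigma$ the *uncorrected test*.

**Lemma 1.** $E\hat\sigma^2+E\|\hat A\|_F^2\lesssim\sigma^2$.

*Proof.* The vector $(\hat\theta_{-i}-\hat\theta)_i$ and the matrix $\hat A$ are linear in $h$. Fix $j$, and let $s_i=\sum_{I\ni i}u_I$ and $s_{il}=\sum_{I\ni i,l}u_I$, summing over $|I|=j$. The contributions of $U_j$ to the vector and the matrix are
$$-\frac m{m-j}(s_i-\bar s)_i\qquad\text{and}\qquad\frac{m(m-1)}{2(m-j)(m-j-1)}\,\Pi\big((s_{il})_{i\ne l}\big).\tag{1}$$
By orthogonality, $E\sum_is_i^2=j\operatorname{Var}U_j$ and $E\sum_{i\neq l}s_{il}^2=j(j-1)\operatorname{Var}U_j$. ∎

### 2.3 A Lindeberg index

Our only requirement is that $\hat\theta$ be close to a statistic of degree two in which no single observation is influential.

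**Definition 2.** For a centred function $a$ and a canonical kernel $b$ of order two, put
$$T=\sum_ia(W_i)+\sum_{i\ne j}b(W_i,W_j),\qquad\ell(a,b)=mEa^4+m^3E\big(E[b^2\mid W_1]\big)^2+m^2Eb^4.$$
The index of $h$ is
$$\varepsilon=\varepsilon(h)=\inf_{a,b}\left\{\frac{E(\hat\theta-\theta-T)^2}{\sigma^2}+\frac{\ell(a,b)}{\sigma^4}\right\},$$
with $\varepsilon=0$ if $\sigma=0$.

**Lemma 3.** (a) With the convention $0/0=0$,
$$\varepsilon\lesssim\frac{Eh_1^4}{m\zeta_1^2}+\frac{E(E[h_2^2\mid W_1])^2}{m\zeta_2^2}+\frac{Eh_2^4}{m^2\zeta_2^2}+\frac{\sum_{j\ge3}\zeta_j}{m^2\zeta_1+m\zeta_2}.$$
(b) For a fixed kernel and distribution with $\zeta_1+\zeta_2>0$, we have $\varepsilon\to0$. In Problem 2, $\varepsilon\to0$ for every fixed kernel and distribution with $Eh^2<\infty$.

*Proof.* For (a), take $T=U_1+U_2$. For (b), approximate the first non-zero $h_j$ in $L^2$ by a bounded canonical function, and let $T$ be the corresponding term. Then $\ell/\sigma^4=O(1/m)$, and the other term in the index tends to the squared relative error of the approximation, which is arbitrarily small. When $r=2$, the remaining case $\zeta_1=\zeta_2=0$ has $\sigma=0$. ∎

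### 2.4 Gaussian quadratics

Let $g$ have the standard Gaussian law $\gamma$ on $\mathbb R^n$. A *centred quadratic* is a function $F(x)=\beta\cdot x+x^TAx-\operatorname{tr}A$ with $A$ symmetric. Direct computation gives $\operatorname{Var}F(g)=|\beta|^2+2\|A\|_F^2$ and
$$E|\nabla F(g)|^2=\operatorname{Var}F+2\|A\|_F^2,\qquad\operatorname{Var}|\nabla F(g)|^2=16|A\beta|^2+32\operatorname{tr}A^4\le16\|A\|^2\operatorname{Var}F,\tag{2}$$
$$F(x)=F(x')+\nabla F(x)\cdot(x-x')-(x-x')^TA(x-x').\tag{3}$$
We use the following published results.

- **Isoperimetry** (Borell, 1975). If $\gamma(D)\ge1/2$, then $P(\operatorname{dist}(g,D)\le t)\ge\Phi(t)$ for $t\ge0$.
- **Gaussian correlation** (Royen, 2014). Origin-symmetric convex sets satisfy $\gamma(L\cap L')\ge\gamma(L)\gamma(L')$. Integrating over level sets gives $\int ff'\,d\gamma\ge\int f\,d\gamma\int f'\,d\gamma$ for even log-concave functions $f,f'$.
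- **Prékopa's theorem.** Marginals of log-concave functions are log-concave.
- **Anti-concentration** (Carbery and Wright, 2001). If $\operatorname{Var}F\ge1/2$, then $P(|F(g)-x|\le u)\lesssim\sqrt u$ for all $x$ and $u>0$.

## 3 A corrected relative test

### 3.1 Tail bound and test

**Theorem 4 (Normal tail without normality).** For every kernel, distribution and $t\ge0$,
$$P\big(\hat\theta-\theta>t\hat\sigma+(1+t^2)\hat\kappa\big)\le1-\Phi(t)+C\varepsilon^c.$$

The *corrected test* at level $\alpha\le1/2$ takes $t=\Phi^{-1}(1-\alpha)$ and rejects when
$$\hat\theta>t\hat\sigma+(1+t^2)\hat\kappa.\tag{4}$$
Its level is at most $\alpha+C\varepsilon^c$. Its $p$-value is taken to be $1$ if $\hat\theta\le\hat\kappa$, and is otherwise
$$1-\Phi\left(\frac{2(\hat\theta-\hat\kappa)}{\hat\sigma+\sqrt{\hat\sigma^2+4\hat\kappa(\hat\theta-\hat\kappa)}}\right).$$

For MMD, all leave-out statistics follow from row sums in $O(m^2)$ time. The unbiased HSIC is a function of $\operatorname{tr}\mathbf{KL}$, $\mathbf 1^T\mathbf K\mathbf 1$, $\mathbf 1^T\mathbf L\mathbf 1$ and $\mathbf 1^T\mathbf{KL1}$, where the Gram matrices have their diagonals removed. After $O(m^2)$ preprocessing, deleting $i$ and $j$ changes these by terms available in constant time, apart from $(\mathbf{KL}+\mathbf{LK})_{ij}$. That matrix can be applied to a vector without being formed. So in both problems $\hat\sigma$ costs $O(m^2)$, as does each Lanczos iteration for $\hat\kappa$.

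Appendix A deduces Theorem 4 from the following exact inequality.

**Theorem 5.** For every centred quadratic $F$ and $t\ge0$,
$$P\big(F(g)>t|\nabla F(g)|+(1+t^2)\|A\|\big)\le1-\Phi(t).$$

Its proof needs a sharp bound on the median. Related bounds are known for gamma laws (Chen and Rubin, 1986), non-central chi-square laws (Robert, 1990) and convex functions (Kwapień, 1994). The next lemma covers arbitrary indefinite quadratics. The contour in its proof is the steepest-descent curve that Kwaśnicki (2019) calls the spine.

**Lemma 6 (Median).** If $Q$ is a centred quadratic whose matrix has all eigenvalues at most $\kappa$, where $\kappa\ge0$, then $P(Q(g)\ge-\kappa)\ge1/2$.

*Proof.* The property $P(Y\ge0)\ge1/2$ is preserved under limits in law. By adding $\eta(g_0^2-1)$ in a new coordinate and letting $\eta\downarrow0$, we may assume that the largest eigenvalue $\lambda_1$ is positive. By monotonicity and scaling we may take $\kappa=\lambda_1=1$. After a rotation, $Q=\sum_j\{\lambda_j(g_j^2-1)+\beta_jg_j\}$. Put $Y=Q+1$.

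*Reduction.* For imaginary $s$,
$$-\tfrac12\log(1-2\lambda s)-\lambda s=\int_0^\lambda\frac{2xs^2}{1-2xs}\,dx.$$
Apply this to each $\lambda_j$ with $j\ge2$. The linear terms contribute $\beta_j^2s^2/\{2(1-2\lambda_js)\}$ to $\log Ee^{sY}$. Hence
$$Ee^{sY}=\frac{e^{\Lambda(s)}}{\sqrt{1-2s}},\qquad\Lambda(s)=\int\frac{s^2}{1-xs}\,\rho(dx),\tag{5}$$
for a finite positive measure $\rho$ with compact support in $(-\infty,2]$.

An atom of $\rho$ at $x\ne0$ corresponds to a centred compound Poisson variable whose jumps are $x$ times a standard exponential. An atom at $0$ corresponds to a Gaussian. So (5) defines a law for every finitely supported $\rho$. By weak approximation we may assume that $\rho$ has finite support in $(-\infty,2]$ and that $\rho(\{0\})>0$.

On the upper half-plane let $w=\sqrt{1-2s}$, which lies in the fourth quadrant, and let
$$\Psi(s)=\log\frac{1-w}{1+w}=\log\frac{1-|w|^2-2i\operatorname{Im}w}{|1+w|^2},\qquad 0<\operatorname{Im}\Psi<\pi.$$
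Extend $\Psi$ by continuity to the real axis minus $0$. Then $\Psi'(s)=1/(sw)$, and $\Psi(s)=\log(s/2)+o(1)$ as $s\to0$. Moreover
$$\operatorname{Im}\Psi(s)\ge\pi/2\quad\text{whenever }|1-2s|\ge1.\tag{6}$$
Fourier inversion gives
$$P(Y\ge0)-\frac12=\frac1\pi\int_0^{i\infty}\operatorname{Im}\big(e^{\Lambda(s)}\Psi'(s)\,ds\big).\tag{7}$$

*The contour.* For $s=Re^{i\varphi}$ we have $\operatorname{Im}\Lambda(s)=R^2\sin\varphi\;G(R,\cos\varphi)$, where
$$G(R,u)=\int\frac{2u-xR}{1-2uxR+x^2R^2}\,\rho(dx),\qquad\partial_uG=\int\frac{2\,\rho(dx)}{(1-2uxR+x^2R^2)^2}>0.$$
Let $u(R)$ be the zero of $G(R,\cdot)$ in $(-1,1)$ if there is one. Otherwise put $u(R)=1$ if $G<0$ on that interval, and $u(R)=-1$ if $G>0$. Let $\varphi(R)=\arccos u(R)$ and $s(R)=Re^{i\varphi(R)}$.

This curve is continuous and semialgebraic, hence piecewise smooth and locally rectifiable. It avoids the poles of $\Lambda$: at the radius of a positive pole $G\to+\infty$ as $u\to1$, and at the radius of a negative pole $G\to-\infty$ as $u\to-1$. It has three further properties.

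1. *$\Lambda$ is real and non-increasing along it.* Off the real axis, $d\Lambda/dR=s\Lambda'(s)(1/R+i\varphi')$ is real. It therefore has the sign of $\operatorname{Re}(s\Lambda')=\partial_\varphi\operatorname{Im}\Lambda=-R^2\sin^2\varphi\,\partial_uG<0$. On a real segment $s=\pm R$ we have $d\Lambda/dR=\pm R\,G(R,\pm1)\le0$.
2. *$\varphi(R)\to\pi/2$ as $R\to0$ and as $R\to\infty$.* Indeed, $G(R,u)$ tends to $2u\rho(\mathbb R)$ and to $2u\rho(\{0\})$, respectively.
3. *$|1-2s(R)|\ge1$.* Otherwise $u(R)>R$. Since $x\le2$ on the support of $\rho$, this forces $G(R,u(R))>0$, contrary to the definition of $u(R)$.

By Cauchy's theorem we may move the integral (7) to this curve. The connecting arcs at $0$ and $\infty$ contribute nothing, by property 2 and because $\Lambda(s)=\rho(\{0\})s^2+O(|s|)$ at infinity. Integration by parts, in which both boundary terms vanish, gives
$$P(Y\ge0)-\frac12=\frac1\pi\int e^\Lambda\,d\Big(\operatorname{Im}\Psi-\frac\pi2\Big)=\frac1\pi\int\Big(\operatorname{Im}\Psi-\frac\pi2\Big)\,d(-e^\Lambda).$$
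This is non-negative by (6) and properties 1 and 3. ∎

*Proof of Theorem 5.* Lemma 6 applied to $-F$ shows that the closed set $D=\{F\le\|A\|\}$ has $\gamma(D)\ge1/2$. By isoperimetry, with probability at least $\Phi(t)$ there is an $x'\in D$ with $|g-x'|\le t$. Then (3) gives $F(g)\le\|A\|+t|\nabla F(g)|+t^2\|A\|$. ∎

### 3.2 The correction cannot be reduced

**Proposition 7.** Let $t\ge0$ and $c_0<1+t^2$. In each of Problems 1 and 2 there are distributions with $\theta=0$ and $\varepsilon=O(1/m)$ such that
$$\lim_{m\to\infty}P(\hat\theta>t\hat\sigma+c_0\hat\kappa)>1-\Phi(t).$$
For the uncorrected test at nominal level $0.05$, the limit can exceed $0.25$.

*Proof.* Use linear kernels on $\mathbb R$. Fix $\mu>0$, and let $\xi\in\{-1,1\}$ have mean $\mu_m=\mu/\sqrt m$. In Problem 2 take $(x,y,z)=(0,\mu_m,\xi)$. In Problem 1 let $x$ be a uniform sign independent of $\xi$, and take $y=\mu_mx$ and $z=x\xi$. In both cases $\theta=0$ and
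$$\hat\theta=\mu_m^2-\frac1{m(m-1)}\sum_{i\ne j}\xi_i\xi_j+R_m.$$

In Problem 2, $R_m=0$. In Problem 1, $R_m$ is a centred $U$-statistic of variance $O(m^{-3})$. To see this, note that the first HSIC statistic is $\mu_m^2$ times a bounded $U$-statistic of mean one. The second has kernel $\xi_1\xi_2+x_1x_2z_3z_4-2\xi_1x_2z_3$ before symmetrization. Since $Ex=Ez=0$, the last two terms have no first-order component, and their second-order component is $O(\mu_m)$.

By Lemma 1, $R_m$ changes $\hat\theta$, $\hat\sigma$ and $\hat\kappa$ by $o_P(1/m)$. Taking $T=\hat\theta-R_m$ gives $\sigma\asymp1/m$ and $\ell=O(m^{-5})$, so $\varepsilon=O(1/m)$.

Now $\sum_{i\ne j}\xi_i\xi_j=(\sum_i\xi_i)^2-m$, and $m^{-1/2}\sum_i\xi_i$ converges in law to $Z\sim N(\mu,1)$. Deleting one or two terms in this identity shows that
$$m(\hat\theta,\hat\sigma,\hat\kappa)\xrightarrow{d}(\mu^2+1-Z^2,\;2|Z|,\;1).$$
With $\tau=1+t^2-c_0>0$, the rejection probability therefore tends to $P(|Z|<\sqrt{\mu^2+\tau}-t)$. As $\mu\to\infty$ this equals
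$$1-\Phi(t)+\Phi'(t)\frac{\tau}{2\mu}+o(1/\mu),$$
which exceeds $1-\Phi(t)$ for large $\mu$. For $c_0=0$, $t=1.645$ and $\mu=1$, the limit is about $\Phi(-0.476)-\Phi(-1.524)\approx0.253$. ∎

### 3.3 The corrected test keeps its power

**Theorem 8.** (a) For every kernel and distribution with $\theta>0$, the test (4) fails to reject with probability at most $C(1+t^2)^2\sigma^2/\theta^2$.

(b) Consider a sequence of distributions along which $Eh^2$ is bounded, $\zeta_1$ is bounded away from zero and $h_1^2$ is uniformly integrable. Then the corrected and uncorrected tests agree with probability tending to one, and each rejects with probability $\Phi(\theta/\sigma-t)+o(1)$.

*Proof.* (a) Failure to reject implies $\theta\le|\hat\theta-\theta|+t\hat\sigma+(1+t^2)\hat\kappa$. Square this, and apply Markov's inequality and Lemma 1.

(b) The $U$-statistic $\hat\theta-U_1$ has variance $O(m^{-2})$, and $U_1$ does not contribute to $\hat A$ by (1). So Lemma 1 gives $\hat\kappa/\sigma\to0$ in probability. Together with the law of large numbers for $h_1^2$, it also gives $\hat\sigma/\sigma\to1$. Both thresholds are thus $\sigma(t+o_P(1))$, and $(\hat\theta-\theta)/\sigma$ is asymptotically standard normal by Lindeberg's theorem. ∎

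In the non-degenerate case the corrected test thus has asymptotic relative efficiency one with respect to the original test, and inherits its advantage over sample splitting.

### 3.4 Generalizing to several statistics

Let $h^{(1)},\dots,h^{(K)}$ be kernels of order $r$, such as those of $K$ HSIC or MMD statistics computed on one sample. For $v\in\mathbb R^K$, a subscript $v$ marks quantities computed from $\sum_kv_kh^{(k)}$. Put $\varepsilon_*=\sup_v\varepsilon_v$.

**Theorem 9 (Joint chi-square bound).** For all kernels, distributions and $t\ge0$,
$$P\Big(|\hat\theta_v-\theta_v|\le t\hat\sigma_v+(K+t^2)\hat\kappa_v\ \text{ for all }v\in\mathbb R^K\Big)\ge P(\chi_K^2\le t^2)-C\varepsilon_*^c.$$

If the joint normal limit of Bounliphone et al. holds with a non-singular covariance, then $\hat\kappa_v$ is negligible. The region is then asymptotically their confidence ellipsoid, and the bound is attained. Theorem 9 needs neither normality nor non-singularity. It also allows $v$ to be chosen after seeing the data, for example to select a pair of candidates or a mixture of kernels.

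Lemma 3(a) bounds each $\varepsilon_v$. For fixed kernels and a fixed distribution, $\varepsilon_*\to0$ unless some non-constant combination has $\zeta_1=\zeta_2=0$. To check this, discard the constant combinations, take a basis of those with $\zeta_1=0$, and complete it. The correlation matrix of the basis statistics has a non-singular block-diagonal limit. By the triangle inequality, $\varepsilon_*$ is then at most a fixed multiple of their largest index, and Lemma 3(b) applies.

Appendix A deduces Theorem 9 from its Gaussian counterpart.

**Theorem 10.** Let $F=(F_1,\dots,F_K)$ be centred quadratics, and let $A_v$ be the matrix of $F_v=v\cdot F$. For $t\ge0$,
$$P\Big(|F_v(g)|\le t|\nabla F_v(g)|+(K+t^2)\|A_v\|\ \text{ for all }v\Big)\ge P(\chi^2_K\le t^2).$$

We use the bisection method of Lovász and Simonovits (1993) and Gromov (2003). Gromov's waist theorem gives a chi-square bound for the distance to *some* level set of $F$, whereas inference needs a bound centred at the mean of $F$. The following lemma supplies the centring. It is a form of the correlation inequality for centred convex sets of Nakamura and Tsuji (2025). We include its derivation by a doubling argument of the kind used in that literature.

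**Lemma 11.** Let $X$ be $g$ conditioned on a convex set of positive measure, and let $L$ be origin-symmetric and convex. Then $P(X-EX\in L)\ge\gamma(L)$.

*Proof.* Assume $\gamma(L)>0$. Let $f$ be the density of $X-EX$ with respect to $\gamma$, and let $f'=1_L/\gamma(L)$. Both are log-concave densities of centred laws. We must show $\int ff'\,d\gamma\ge1$.

For fixed $x$, the function $y\mapsto f(\frac{x+y}{\sqrt2})f(\frac{x-y}{\sqrt2})$ is even and log-concave. Its $\gamma$-integral $f_2(x)$ is log-concave by Prékopa's theorem, and is the $\gamma$-density of the normalized sum of two independent copies. Define $f_2'$ likewise. Rotation invariance and the correlation inequality in $y$ give
$$\Big(\int ff'\,d\gamma\Big)^2\ge\int f_2f_2'\,d\gamma.$$
Iterating, for every power of two $N$,
$$\Big(\int ff'\,d\gamma\Big)^N\ge\int f_Nf_N'\,d\gamma\ge\int p_Np_N'\,dx,$$
where $p_N,p_N'$ are the Lebesgue densities of the normalized $N$-fold sums.

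The last integral is $q_N(0)$, where $q_N$ is the density of the difference of the two sums, taken independent. This density is log-concave and centred, and its covariance $\Sigma$ does not depend on $N$. By Jensen's inequality and the Gaussian maximum entropy bound,
$$\log q_N(0)\ge\int q_N\log q_N\ge-\tfrac12\log\det(2\pi e\Sigma).$$
Take $N$-th roots and let $N\to\infty$. ∎

*Proof of Theorem 10.* Add unused coordinates so that $n>K$. Starting from $\mathbb R^n$, we construct successively finer finite partitions into convex cells $\Omega$ with $\int_\Omega F\,d\gamma=0$.

Let $x_\Omega$ and $\Sigma_\Omega$ be the mean and covariance of $g$ given $g\in\Omega$, and let $\lambda_\Omega$ be the $(K+1)$-th largest eigenvalue of $\Sigma_\Omega$. Apply Lemma 11 to slabs. For each unit vector $u$, the conditional law of $|u\cdot(g-x_\Omega)|$ is stochastically smaller than that of $|N(0,1)|$. So $\Sigma_\Omega\preceq I$, and these projections have fourth moment at most $3$.

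On the unit sphere of the span of the top $K+1$ eigenvectors of $\Sigma_\Omega$, the map
$$u\mapsto\int_{\Omega\cap\{u\cdot(x-x_\Omega)>0\}}F\,d\gamma\in\mathbb R^K$$
is continuous and odd. By the Borsuk–Ulam theorem it vanishes at some $u$. Cut $\Omega$ along the corresponding hyperplane. Both parts have positive measure, and $F$ integrates to zero on each.

Let $\xi=u\cdot(g-x_\Omega)$. Conditionally on $\Omega$, Hölder's inequality gives
$$\lambda_\Omega\le E\xi^2\le3^{1/3}(E|\xi|)^{2/3}.$$
By the law of total variance, the cut lowers the average trace of the conditional covariance by at least
$$E\big(E[\xi\mid\operatorname{sign}\xi]\big)^2\ge(E|\xi|)^2\ge\lambda_\Omega^3/3.$$
Cut every cell at every stage, and let $\Omega_j$ be the cell of stage $j$ that contains $g$. The initial trace is $n$, so $\sum_jE\lambda_{\Omega_j}^3\le3n$. In particular $E\lambda_{\Omega_j}\to0$.

Put $y=g-x_{\Omega_j}$, and apply Lemma 11 to a cylinder in each cell. The projection of $y$ on the top $K$ eigenvectors has norm at most $t$ with probability at least $P(\chi_K^2\le t^2)$. The rest of $y$ has second moment at most $nE\lambda_{\Omega_j}$, and $\operatorname{tr}\Sigma_{\Omega_j}\le K+n\lambda_{\Omega_j}$. Thus for every $\delta>0$,
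$$\liminf_{j\to\infty}P\big(|y|\le t+\delta,\ \operatorname{tr}\Sigma_{\Omega_j}\le K+\delta\big)\ge P(\chi_K^2\le t^2).$$

Since $F_v$ has mean zero on each cell, $F_v(x_\Omega)=-\operatorname{tr}(A_v\Sigma_\Omega)$. By (3), simultaneously for all $v$,
$$F_v(g)=\nabla F_v(g)\cdot y-y^TA_vy-\operatorname{tr}(A_v\Sigma_{\Omega_j}).$$
This proves the bound with $t+\delta$ and $K+\delta$ inside the event. Let $\delta\downarrow0$. ∎

**Remark.** No increase of the critical value can replace the correction. Take $n=K-1\ge1$ and $F(x)=(x,\,|x|^2-n)$. At $v=(-2g,1)$ we have $\nabla F_v(g)=0$, $\|A_v\|=1$ and $|F_v(g)|=|g|^2+n$. The uncorrected ellipsoid thus has coverage zero. If $q_j$ is the $(1-\alpha)$-quantile of $\chi_j^2$, coverage $1-\alpha$ requires a coefficient of at least $K-1+q_{K-1}$ on $\|A_v\|$. Theorem 10 uses $K+q_K$.

## 4 Relative similarity with a shrinking bandwidth

The jackknife counts the quadratic part of the variance twice (Efron and Stein, 1981), as (2) shows. When that part has many small eigenvalues, the threshold (4) can therefore be too large by a factor of up to $\sqrt2$. A diagnostic switch, in the spirit of LeMinh (2026), removes the excess. Put
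$$\tilde\sigma^2=\begin{cases}(\hat\sigma^2-2\|\hat A\|_F^2)_+&\text{if }\hat\kappa\le\hat\sigma/\log m,\\ \hat\sigma^2&\text{otherwise,}\end{cases}$$
and use $\tilde\sigma$ in place of $\hat\sigma$ in (4).

**Corollary 12.** Along any sequence with $\sigma>0$ and $\varepsilon\to0$, this test has asymptotic level at most $1-\Phi(t)$. If also $(\log m)\hat\kappa/\sigma\to0$ in probability, it rejects with probability $\Phi(\theta/\sigma-t)+o(1)$.

*Proof.* Scale so that $\sigma=1$, and take $F$ from Lemma 14 in Appendix A. Pass to a subsequence along which $\|A\|$ converges.

If the limit is positive, $\hat\kappa$ stays away from zero in probability while $\hat\sigma$ is tight. Then $\tilde\sigma=\hat\sigma$ with probability tending to one, and Theorem 4 applies.

If the limit is zero, the cumulants of $F(g)$ of order $j\ge3$ are $O(\|A\|^{j-2})$, so $\hat\theta-\theta$ is asymptotically standard normal. By (2) and Lemma 14, $\hat\sigma^2-2\|\hat A\|_F^2\to1$ in probability. Hence $\tilde\sigma\ge1-o_P(1)$, which gives the level. The additional hypothesis forces this second case, and makes the threshold tend to $t$. ∎

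Bounliphone et al. remark that the asymptotics of relative tests with a shrinking bandwidth are unknown. Normal limits in this regime are of the type studied by Hall (1984) and Imai and Koike (2025). The next result shows that our protection against non-normal cases costs no power there.

**Corollary 13.** In Problem 2, let $x,y,z$ be independent, with densities on $[0,1]^p$ bounded by $M$. Let $k(x,x')=e^{-|x-x'|^2/\omega^2}$, where $m^{-2+\nu}\le\omega^p\le m^{-\nu}$ for a fixed $\nu>0$. Uniformly over these distributions and bandwidths, the test of Corollary 12 rejects with probability $\Phi(\theta/\sigma-t)+o(1)$.

*Proof.* Constants here may depend on $p$ and $M$. We have $|h|\le3$ and $\sup_wE|h(w,W)|\lesssim\omega^p$. Therefore $|h_1|\lesssim\omega^p$, $|h_2|\lesssim1$ and $\sup_wE|h_2(w,W)|\lesssim\omega^p$.

Cauchy–Schwarz over a grid of side $\omega$ gives $Ek(y,y')^2\gtrsim\omega^p$. Conditioning $h_2$ on $(y,y')$ leaves the doubly centred kernel $k(y,y')$, so $\zeta_2\ge Ek(y,y')^2-C\omega^{2p}$. For large $m$, therefore, $\sigma^2\gtrsim\zeta_1/m+\omega^p/m^2$. With $a=2h_1/m$ and $b=h_2/\{m(m-1)\}$,
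$$\varepsilon\le\ell(a,b)/\sigma^4\lesssim\omega^p+m^{-1}+(m^2\omega^p)^{-1}\lesssim m^{-\nu}.$$

Let $B=(b(W_i,W_j))_{i\ne j}$. The integral operator with kernel $b$ has norm $\lesssim\omega^p/m^2$ by Schur's test, and squared Hilbert–Schmidt norm $\lesssim\omega^p/m^4$. In $E\operatorname{tr}B^4$, the terms with four distinct indices thus sum to $O(\omega^{3p}/m^4)$, and the others sum to $O(\ell(a,b))$. So $E\|B\|^4\lesssim m^{-\nu}\sigma^4$.

Finally, (1) and the formula for $\Pi$ give $E\|\hat A-B\|_F^2\lesssim\sigma^2/m$. Hence $\hat\kappa/\sigma=O_P(m^{-\nu/4})$, and Corollary 12 applies along every sequence. ∎

## 5 Conclusion

The normal and chi-square calibration of the relative HSIC and MMD statistics survives degeneracy, growing dimension and changing kernels once an eigenvalue term is added. The one-sided correction is sharp, and it is asymptotically free where the original calibration applies.

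The Gaussian inequalities are exact, but the bounds for data carry the error $C\varepsilon^c$, whose exponent is small and has not been optimized. We have assumed equal sample sizes. HSIC differences dominated by Hoeffding terms of order three or four are not covered. The test can be conservative in non-normal regimes, and we report no experiments.

## Appendix A. Detailed Derivation of the Gaussian Approximation

A combination with $\operatorname{Var}\hat\theta_v=0$ has an almost surely constant kernel and can be discarded. Lowering $K$ only strengthens Theorem 9. After a linear change of coordinates we may therefore assume $\operatorname{Var}\hat\theta_v=|v|^2$. Theorem 4 corresponds to $K=1$.

Write $\varepsilon$ for $\varepsilon_*$. We may assume it is small, since otherwise the theorems hold by enlarging $C$. Jensen's inequality gives $\ell(a,b)\gtrsim(ET^2)^2/m$, so $\varepsilon\gtrsim1/m$.

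### A.1 A coupling

We use Lindeberg replacement for multilinear forms (Rotar', 1979; Huang et al., 2023), applied jointly to the statistic and its variance estimate.

**Lemma 14.** Let $\eta=\varepsilon^c$. There are centred quadratics $F_1,\dots,F_K$, with $\operatorname{Var}F_v=1+O(\sqrt\varepsilon)$ for unit $v$, and a coupling of the statistics with $g$, such that the following holds. With probability at least $1-C\eta$, for all unit $v$,
$$|\hat\theta_v-\theta_v-F_v(g)|+\big|\hat\sigma_v-|\nabla F_v(g)|\big|+\big|\|\hat A_v\|_F-\|A_v\|_F\big|\le C\eta,\qquad\hat\kappa_v\ge\|A_v\|-C\eta.$$

*Proof.* For each coordinate choose $(a,b)$ within a factor of two of the infimum in Definition 2, and extend linearly in $v$. Conditional expectations on finite partitions approximate these functions in $L^4$ and preserve canonicity. So we may assume that they are measurable with respect to one finite partition.

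Let $e(w)\in\mathbb R^n$ list an orthonormal basis of the centred functions on that partition, and put $e_i=e(W_i)$. Write
$$a_v(w)=m^{-1/2}\beta_v\cdot e(w),\qquad b_v(w,w')=m^{-1}e(w)^TA_ve(w').$$
This defines $F_v$. Since $ET_v^2=|\beta_v|^2+2(1-1/m)\|A_v\|_F^2$, the claim about $\operatorname{Var}F_v$ follows. For unit $v$, which we now drop from the notation,
$$E(\beta\cdot e_1)^4\lesssim m\varepsilon,\qquad E|Ae_1|^4\lesssim m\varepsilon,\qquad E(e_1^TAe_2)^4\lesssim m^2\varepsilon.\tag{8}$$
Moment bounds for linear or quadratic forms in $v$ extend to their suprema over unit $v$, by polarization.

*Step 1: the remainder.* Put
$$D_i=a(W_i)+2\sum_{j\ne i}b(W_i,W_j),\qquad B=(b(W_i,W_j))_{i\ne j}.$$
The remainder $\hat\theta-\theta-T$ is a $U$-statistic of order $r$ with variance $O(\varepsilon)$. Apply Lemma 1 to it and formula (1) to $T$. The centring terms are small:
$$E(m\bar D^2)\lesssim1/m,\qquad E\|B-\Pi B\|_F^2\lesssim m^{-1}E\sum_iB_{i\cdot}^2\lesssim1/m.$$
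So, up to errors of second moment $O(\varepsilon)$, uniformly in $v$, we may replace $(\hat\theta-\theta,\hat\sigma,\hat A)$ by $(T,|D|,B)$. Also, $\|B\|_F^2$ has mean $(1-1/m)\|A\|_F^2$ and variance $\lesssim\ell(a,b)\lesssim\varepsilon$. This gives the Frobenius bound.

*Step 2: the variance estimate.* Let $S=m^{-1/2}\sum_ie_i$ and $S_{-i}=S-m^{-1/2}e_i$. Then $D_i=m^{-1/2}e_i\cdot\nabla F(S_{-i})$, so
$$Y_i=D_i^2-m^{-1}|\nabla F(S_{-i})|^2$$
has mean zero given all observations other than $W_i$. Conditioning on $W_i$ and expanding the fourth power gives $ED_i^4\lesssim\varepsilon/m$. Hence $EY_i^2\lesssim\varepsilon/m$.

Let $D_i^{(j)}$ and $Y_i^{(j)}$ be the same quantities with $e_j$ set to zero. The conditional centring gives, for $i\ne j$,
$$EY_iY_j=E\big[(Y_i-Y_i^{(j)})(Y_j-Y_j^{(i)})\big].$$
By conditional independence and Cauchy–Schwarz,
$$E(Y_i-Y_i^{(j)})^2\lesssim E\big[E[B_{ij}^2\mid W_i]\,(D_i^{(j)})^2\big]+Eb^4\lesssim\sqrt{\frac\varepsilon{m^3}\cdot\frac\varepsilon m}+\frac\varepsilon{m^2}\lesssim\frac{\varepsilon}{m^2}.$$
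Thus $E(\sum_iY_i)^2\lesssim\varepsilon$. Since $E|\nabla F(S)-\nabla F(S_{-i})|^2\lesssim1/m$, we obtain
$$E\big||D|^2-|\nabla F(S)|^2\big|\lesssim\sqrt\varepsilon.$$

*Step 3: replacement.* Let $Z\in\mathbb R^{K+K^2}$ collect the $T_k$ and the products $\nabla F_k(S)\cdot\nabla F_l(S)$. Replace $e_1,\dots,e_m$ one at a time by independent standard Gaussian vectors $g_1,\dots,g_m$. Because $m\varepsilon\gtrsim1$, the bounds (8) remain true when either argument is Gaussian.

As a function of the $i$-th vector, $Z=Z_0+Z_1+Z_2$, with terms of degree $0$, $1$ and $2$, where
$$|Z_1|\lesssim\sum_k|D_{k,i}|+m^{-1/2}\sum_{k,l}|\nabla F_k(S_{-i})|\,|A_le_i|,\qquad|Z_2|\lesssim m^{-1}\sum_k|A_ke_i|^2.$$
At every stage, $E|\nabla F_k(S_{-i})|^4\lesssim1$ by (8). Therefore
$$E|Z_1|^2\lesssim1/m,\qquad E|Z_1|^4\lesssim\varepsilon/m,\qquad E|Z_2|^2\lesssim\varepsilon/m.$$
If $\psi$ has its first three derivatives bounded by $M$, then
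$$\psi(Z)=\psi(Z_0)+\psi'(Z_0)(Z_1+Z_2)+\tfrac12\psi''(Z_0)(Z_1,Z_1)+O\big(M(|Z_1|^3+|Z_1||Z_2|+|Z_2|^2)\big).$$
The expectations of the main terms depend only on the first two moments of the $i$-th vector. Each replacement therefore changes $E\psi(Z)$ by $O(M\sqrt\varepsilon/m)$.

After all replacements, $S=g$ and
$$T=F(g)-m^{-1}\sum_i(g_i^TAg_i-\operatorname{tr}A),$$
where the subtracted term has variance $O(1/m)$. Let $Z^G$ collect the $F_k(g)$ and the products $\nabla F_k(g)\cdot\nabla F_l(g)$. We have shown that $|E\psi(Z)-E\psi(Z^G)|\lesssim M\sqrt\varepsilon$.

Smoothing indicators at scale $\varepsilon^{1/8}$ bounds the Prokhorov distance between the two laws by $C\varepsilon^{1/8}$. By Strassen's theorem there is a coupling with $|Z-Z^G|\le C\varepsilon^{1/8}$ outside an event of probability $C\varepsilon^{1/8}$. With Steps 1 and 2, this gives the bounds for $\hat\theta$ and $\hat\sigma$ whenever $c\le1/16$.

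*Step 4: the eigenvalue.* Fix $v$ and a small $\delta>0$. If $\|A\|<\delta$, then $\|B\|\ge\|A\|-\delta$ trivially. Otherwise take a unit vector $u$ with $Au=\lambda u$ and $|\lambda|=\|A\|$. Put $f_i=u\cdot e_i=\lambda^{-1}u\cdot Ae_i$. By (8), $Ef_1^4\lesssim m\varepsilon\delta^{-4}$. So $|f|^2/m$ has mean $1$ and variance $O(\varepsilon\delta^{-4})$.

The statistic
$$m^{-1}f^TBf=m^{-2}\sum_{i\ne j}f_if_j\,e_i^TAe_j$$
has mean $(1-1/m)\lambda$. A summand has conditional mean $\lambda f_i^2$ given $W_i$. The variance is therefore at most a constant times
$$\frac{Ef_1^4}m+\frac{Ef_1^4\,\{E(e_1^TAe_2)^4\}^{1/2}}{m^2}\lesssim\varepsilon\delta^{-4}.$$
By Chebyshev's inequality, $\|B\|\ge\|A\|-C\delta$ except with probability $C\varepsilon\delta^{-6}$.

Apply this on a $\delta^2$-net of the unit sphere with $O(\delta^{-2K})$ points. The map $v\mapsto\|A_v\|$ is $C$-Lipschitz. The map $v\mapsto\|B_v\|$ has Lipschitz constant at most $(\sum_k\|B_k\|_F^2)^{1/2}$, which exceeds $1/\delta$ with probability $O(\delta^2)$. Taking $\delta=\varepsilon^{1/(2K+8)}$ completes the proof. ∎

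### A.2 Proofs of Theorems 4 and 9

Let $\delta=C_1\eta^{1/5}$ with $C_1$ large. We may assume that $\delta\le1/2$ and that $1/2\le\operatorname{Var}F_v\le2$ for unit $v$. We first show that, with probability at least $1-C\delta^2$,
$$|\nabla F_v(g)|+\|A_v\|\ge\delta\quad\text{for all unit }v.\tag{9}$$

Only the compact set $V=\{v:|v|=1,\ \|A_v\|\le\delta\}$ needs attention. If it is non-empty, choose in $V$ a basis $(v_i)$ of its span with maximal volume. By Cramer's rule, every $v\in V$ has coefficients in $[-1,1]$ in this basis. Applying (2) to $v_i\pm v_j$ and polarizing gives
$$E\sup_{v\in V}\big(|\nabla F_v(g)|^2-E|\nabla F_v(g)|^2\big)^2\lesssim\delta^2.$$
Since $E|\nabla F_v(g)|^2\ge1/2$, Markov's inequality proves (9).

Suppose $\delta\le t\le1/\delta$. On the event (9), replacing $t$ by $t-\delta$ lowers the threshold $t|\nabla F_v(g)|+(K+t^2)\|A_v\|$ by at least $\delta^3$. The errors of Lemma 14 amount to at most $C\eta\delta^{-2}$, which is less than $\delta^3$ for large $C_1$. So, outside an event of probability $C\delta$, a violation of the empirical bound at $t$ implies a violation of the Gaussian bound at $t-\delta$. Theorems 5 and 10 now give the claims with error $O(\delta)$, because the normal and $\chi_K$ densities are bounded.

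For $t>1/\delta$, use monotonicity in $t$ and the fact that both reference tails at $1/\delta$ are $O(\delta)$. For $t<\delta$, Theorem 9 is immediate because $P(\chi_K^2\le t^2)\lesssim\delta$. In that range, on the event of Lemma 14, the event in Theorem 4 implies $F(g)>\|A\|-C\eta$. By Lemma 6 and anti-concentration, this has probability at most $1/2+C\sqrt\eta\le1-\Phi(t)+C\delta$. ∎
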